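# Optimal random designs in group testing with saturated counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive group testing in which a test reports the number of defective items in a group, truncated at a level $h$. We derive lower bounds for the probability that a random design identifies the defective set. They contain the bound of Noonan and Zhigljavsky as a special case and also cover designs made of random partitions. We then prove that, to first order, no design needs fewer tests than these bounds prescribe. This gives the optimal number of tests, with its exact constant, for every $h$, fixed or growing, whenever the number $d$ of defectives among $n$ items satisfies $1\ll d\ll n/\ln n$. The result joins the known constants of the binary and additive models and settles the multiaccess channel model. We also find the exact threshold for designs with independent constant-weight tests.

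## 1 Introduction

Let $\mathcal A$ be a set of $n$ items, an unknown subset $T$ of which is defective. A design is a list $D_N=(X_1,\dots,X_N)$ of subsets of $\mathcal A$, called test groups. Write $\mathcal P_n^k$ and $\mathcal P_n^{\le k}$ for the families of subsets with exactly $k$ and at most $k$ items. Our setting is that of Noonan and Zhigljavsky [22].

(i) *Defective items.* In the main case, $T$ is uniform on $\mathcal P_n^d$. Theorem 1 allows a general prior.

(ii) *Designs.* All groups are chosen before any result is seen. There is no other restriction.

(iii) *Test function.* Testing $X$ returns
$$f_h(X,T)=\min\{h,|X\cap T|\}.$$
The values $h=1$, $h=2$ and $h=d$ give the binary, multiaccess channel and additive models.

(iv) *Lies.* The results are correct, except in Section 4.5.

(v) *Solution.* We require weak recovery: the results should determine $T$ with probability $1-\gamma$.

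The main theorem of [22] (Theorem 4 there) is an explicit bound $\gamma\le\gamma^*$, valid for every $h$, for independent test groups drawn uniformly from $\mathcal P_n^s$. We sharpen the bound, extend it to better designs, and show that the resulting number of tests is optimal.

To state this number, let $Z_\lambda$ be Poisson with mean $\lambda$, let $\mathsf H$ denote Shannon entropy in nats, and put
$$q_h(\lambda)=\Pr\{Z_\lambda\ge h\},\qquad H_h(\lambda)=\mathsf H(\min\{h,Z_\lambda\}),\qquad \Phi_h(\lambda)=-\lambda\ln q_h(\lambda).$$
Here $\lambda$ stands for the *load* $|X|d/n$ of a test. Define
$$N^*=\min\Big\{\sum_iN_i:\ \sum_iN_iH_h(\lambda_i)\ge d\ln\frac nd,\quad \sum_iN_i\Phi_h(\lambda_i)\ge d\ln d\Big\},\tag{1.1}$$
where the minimum is over finite families of positive reals $N_i,\lambda_i$. Our main result, Theorem 3, says that $(1+\varepsilon)N^*$ tests suffice, while every design with $(1-\varepsilon)N^*$ tests fails with probability tending to one.

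The two extreme values of $h$ are well understood. For $h=1$ and $d=n^\theta$, the threshold of Bernoulli designs was found in [23, 1]. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6, 7] found the optimum over all designs, and Bay, Price and Scarlett [4] extended it to general $d$. For the additive model with $d=n^\theta$, the optimum $2d\ln(n/d)/\ln d$ follows from Djackov's lower bound [9] and the upper bounds of [14, 12].

Less is known for intermediate $h$. Capacities for fixed $d$ are treated by Malyutov [20] and by Emad and Milenkovic [10]. Worst-case recovery is studied, without sharp constants, in [19]. The closest recent work concerns threshold tests, which report only whether $|X\cap T|\ge h$, for fixed $h$. Van der Hofstad, Müller and Riddlesden [17] and Coja-Oghlan et al. [8] obtain a formula with two constraints of the same kind as (1.1). The matching lower bounds in [17, 25] apply only to restricted classes of designs. A threshold test reveals less than $f_h$, so only the upper bounds carry over to our problem.

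To our knowledge, the following are new:

(a) the optimal constant for all $h$ between the binary and additive cases, with a converse for arbitrary designs;

(b) a single finite-$n$ bound for $\gamma$ that attains this constant for every $h$;

(c) the exact threshold, for fixed $h\ge2$, of the designs of [22].

Our results concern identifiability, and we do not give a fast decoder.

Section 2 contains the general bound for $\gamma$, and Section 3 makes it explicit. Section 4 contains the asymptotic results and a comparison with earlier bounds. The longer proofs are in Appendix A. Borrowed techniques are credited where they are used.

## 2 Random block designs and the probability of separation

### 2.1 Problem statement

Let $\mathcal T=\bigcup_{b\in\mathcal I}\mathcal P_n^b$ be the set of possible targets, where $\mathcal I\subseteq\{0,\dots,n\}$. A collection of tests *separates* $T$ and $T'$ if $f_h(X,T)\ne f_h(X,T')$ for one of its groups $X$. It separates $T$ if it separates $T$ from every other member of $\mathcal T$. For a random target and an independent random design, $\gamma$ is the probability that $T$ is not separated.

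A *block* is a random list of test groups whose law is invariant under permutations of $\mathcal A$. A *block design* consists of $r$ independent blocks. We use two kinds.

- In an *independent constant-weight design*, each block is one uniform element of $\mathcal P_n^s$. These are the random designs of [22].
- In a *partition design*, block $i$ is a uniformly random partition of $\mathcal A$ into $m_i$ groups whose sizes differ by at most one. Thus $N=\sum_i m_i$. Such designs were used for the binary model in [5, 24].

### 2.2 A general upper bound for $\gamma$

Fix $T$ with $|T|=b$. Any other target has the form
$$T'=(T\setminus A)\cup B,\qquad A\subseteq T,\quad B\cap T=\emptyset,\quad |A|=k,\quad |B|=j.$$
Let $\pi_i$ be the conditional probability that block $i$ does not separate $T$ and $T'$, given the intersections of its groups with $T$. For $0<\rho\le1$ put
$$K_i(b,k,j;\rho)=\mathbb E\,\pi_i^\rho .$$
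By invariance, $\pi_i$ depends on $B$ only through $j$, and $K_i$ depends only on the displayed arguments.

**Theorem 1.** *For every block design and every prior on $\mathcal T$,*
$$\gamma\le\sum_{b\in\mathcal I}\Pr\{|T|=b\}\min\Big\{1,\ \sum_{k,j}\binom bk\inf_{0<\rho\le1}\binom{n-b}{j}^{\rho}\prod_{i=1}^rK_i(b,k,j;\rho)\Big\},\tag{2.1}$$
*where the inner sum is over $0\le k\le b$ and $0\le j\le n-b$ with $(k,j)\ne(0,0)$ and $b-k+j\in\mathcal I$.*

**Proof.** Fix $T$, $A$ and $j$, and condition on the intersections of all groups with $T$. The blocks remain independent. The probability that some $B$ of size $j$ gives an unseparated pair is therefore at most $\min\{1,\binom{n-b}j\prod_i\pi_i\}$. Apply $\min\{1,x\}\le x^\rho$, take expectations, sum over $A$ and $j$, and average over $T$. $\square$

**Remark 1.** Take an independent constant-weight design and set $\rho=1$ in every term. Since
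$$\binom bk\binom{n-b}j=\binom nb^{-1}\frac{n!}{(b-k)!\,j!\,k!\,(n-b-j)!},$$
the right side of (2.1) becomes exactly $\gamma^*$ of [22, Theorem 4]. So (2.1) is never worse than $\gamma^*$. The exponent $\rho$ is Gallager's device [13], which was applied to group testing with independent entries in [3].

## 3 Explicit bounds for a general test function

From now on $T$ is uniform on $\mathcal P_n^d$, $n\ge2d$ and $1\le h\le d$. The set $\mathcal T$ is either $\mathcal P_n^d$ or $\mathcal P_n^{\le d}$, so only $1\le k\le d$ and $0\le j\le k$ occur. We write $K$ for $K_i(d,k,j;\rho)$.

### 3.1 Targets close to $T$

Put $u_s=ks/(n-d)$, and let $\bar q_s=\Pr\{|X\cap T|\ge h\}$ for $X$ uniform on $\mathcal P_n^s$.

**Lemma 1.** *For a partition with largest group size $s$,*
$$K\le(\bar q_s+2u_s^\rho)^k.$$
*For a single uniform test of size $s$ with $u_s\le1$,*
$$K\le1-(1-u_s^\rho)(1-\bar q_s)(1-e^{-ks/n}).$$

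### 3.2 Targets far from $T$

Let $(U,V,W)$ count three mutually exclusive outcomes, of probabilities $(d-k)/n$, $k/n$ and $j/n$, in $s$ independent trials. Put
$$\psi_s=\mathbb E\Big[\Pr\big\{\min(h,U+W)=\min(h,U+V)\mid U,V\big\}^{\rho}\Big].\tag{3.1}$$

**Lemma 2.** *For a partition with group sizes $s_1,\dots,s_m$,*
$$K\le e^3d^{3/2}\prod_{t=1}^m\psi_{s_t}.$$

### 3.3 The bound for partition designs

Theorem 1, the two lemmas and the inequality $\binom{n-d}j\le\binom nk$ give the following.

**Theorem 2.** *Let block $i$ of a partition design have group sizes $s_{i1},\dots,s_{im_i}$, the largest being $s_i$. Then $\gamma\le\sum_{k=1}^d\sum_{j=0}^k\tau_{kj}$, where*
$$\tau_{kj}=\binom dk\inf_{0<\rho\le1}\binom nk^{\rho}\prod_{i=1}^r\min\Big\{(\bar q_{s_i}+2u_{s_i}^\rho)^k,\ e^3d^{3/2}\prod_{t=1}^{m_i}\psi_{s_{it}}\Big\}.$$

## 4 Asymptotic results

Throughout this section and its proofs,
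$$n\to\infty,\qquad d\to\infty,\qquad d\ln n=o(n),\qquad 1\le h=h(n)\le d.\tag{4.1}$$

### 4.1 Technical results

The functions $H_h$ and $\Phi_h$ are positive and continuous on $(0,\infty)$ and tend to zero at both ends. We set them equal to zero there. The curve $(H_h(\lambda),\Phi_h(\lambda))$, $0\le\lambda\le\infty$, has a compact convex hull, and $N^*$ is the minimum of $\max\{d\ln(n/d)/x,\ d\ln d/y\}$ over points $(x,y)$ of that hull. A minimizer lies on the boundary, so it is a convex combination of at most two points of the curve. Hence two loads suffice in (1.1).

Let $G_h(a,b)$ be the value of (1.1) with right-hand sides $a,b\ge0$. This function is homogeneous of degree one. It is also Lipschitz, since a deficit $x$ in the constraints is repaired by adding mass $x/\min\{H_h(1),\Phi_h(1)\}$ at load 1. Consequently, for fixed $h$,
$$N^*=\Theta(d\ln n),\qquad\text{and}\qquad N^*\sim G_h(1-\theta,\theta)\,d\ln n\quad\text{if }\frac{\ln d}{\ln n}\to\theta\in[0,1].\tag{4.2}$$

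**Lemma 3.** *Fix $h$, $\rho$ and $\lambda>0$, and let $sd/n\to\lambda$. Uniformly in $j\le k\le d$,*
$$\psi_s\le\exp\{-\rho\,(k/d)H_h(\lambda)+(h+1)\rho^2+o(1)\}.$$
*The same bound holds for the coefficient $K$ of a single uniform test of size $s$.*

For large $h$, put $g(x)=x(x-1-\ln x)$ on $(0,1]$ and $g(x)=0$ for $x>1$. This function increases up to the root $x_0=0.2031\ldots$ of $\ln x=2x-2$ and is non-increasing afterwards. Its maximum is $g_0=x_0(1-x_0)=0.1619\ldots$

**Lemma 4.** *As $h\to\infty$:*

(a) *$\Phi_h(xh)=(g(x)+o(1))h^2$, uniformly in $x>0$;*

(b) *$\max_\lambda H_h(\lambda)\le\frac12\ln h+O(1)$, and $H_h(xh)=\frac12\ln(2\pi exh)+o(1)$ for fixed $x\in(0,1)$.*

The load $x_0h$ thus maximizes both functions to first order. It follows that
$$N^*\sim\max\Big\{\frac{2d\ln(n/d)}{\ln h},\ \frac{d\ln d}{g_0h^2}\Big\}\qquad\text{if }h\to\infty.\tag{4.3}$$

### 4.2 The optimal number of tests

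**Theorem 3.** *Assume (4.1) and fix $\varepsilon\in(0,1)$.*

(a) *There are partition designs with $N\le(1+\varepsilon)N^*$, using at most two values of $m_i$, for which the bound of Theorem 2 tends to zero.*

(b) *For arbitrary designs with $N\le(1-\varepsilon)N^*$, deterministic or random, every decoder outputs $T$ with probability tending to zero. In particular, $\gamma\to1$.*

*Hence, for each fixed $\gamma\in(0,1)$, the shortest design that separates $T$ with probability at least $1-\gamma$ has $(1+o(1))N^*$ tests.*

Some restriction like $d\ln n=o(n)$ is necessary. For fixed $h$ and $d$ a large multiple of $n/\ln n$, the number $N^*$ exceeds $n$, the cost of testing items individually.

### 4.3 Specialization to particular models

*Binary model.* Both $H_1$ and $\Phi_1$ are maximal at $\lambda=\ln2$. So $N^*=\max\{d\ln(n/d)/\ln2,\ d\ln d/\ln^22\}$, in agreement with [7, 4].

*Multiaccess channel model.* Numerically, $H_2$ is maximal at $\lambda\approx1.155$, where $(H_2,\Phi_2)\approx(1.0965,1.3122)$. The function $\Phi_2$ is maximal at $\lambda\approx0.933$, where $(H_2,\Phi_2)\approx(1.0772,1.3330)$. For $d=n^{\theta+o(1)}$ this gives
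$$N^*\approx0.912\,d\ln(n/d)\quad(\theta\le0.544),\qquad N^*\approx0.750\,d\ln d\quad(\theta\ge0.554).$$

*Growing $h$.* If $d\le n^\theta$ with $\theta<1$ fixed and $h\to\infty$, however slowly, then $N^*\sim2d\ln(n/d)/\ln h$. The case $h=d$ is the known additive threshold.

**Remark 2.** One load does not always suffice in (1.1). Take $h$ large and fixed, and mix the loads $0.5h$ and $0.98h$ equally. By Lemma 4, the averages of $H_h$ and $\Phi_h$ are $\bar H=\frac12\ln(2\pi e\cdot0.7h)+o_h(1)$ and $\bar\Phi>0.048h^2$. A load $\lambda\le0.69h$ has $H_h(\lambda)\le\mathsf H(Z_{0.69h})<\bar H$. A load $\lambda\ge0.69h$ has $\Phi_h(\lambda)<0.043h^2$. So when $\theta/(1-\theta)=\bar\Phi/\bar H$, every one-load solution of (1.1) loses a constant factor.

### 4.4 Independent constant-weight designs

Put
$$\Psi_h(\lambda)=\lambda(1-q_h(\lambda)),\qquad H_h^{(2)}(\lambda)=-\ln\sum_y\Pr\{\min(h,Z_\lambda)=y\}^2,$$
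$$N^{\rm ind}=\max\Big\{\frac{d\ln(n/d)}{H_h(\lambda)},\frac{d\ln d}{\Psi_h(\lambda)}\Big\},\qquad N^{\rm un}=\max\Big\{\frac{d\ln(n/d)}{H^{(2)}_h(\lambda)},\frac{d\ln(nd)}{2\Psi_h(\lambda)}\Big\}.$$

**Theorem 4.** *Fix $h$, $\lambda>0$ and $\theta,\varepsilon\in(0,1)$. Let $d=n^{\theta+o(1)}$, and use $N$ independent uniform tests of size $s\sim\lambda n/d$.*

(a) *If $N\ge(1+\varepsilon)N^{\rm ind}$, the bound (2.1) tends to zero.*

(b) *If $N\le(1-\varepsilon)N^{\rm ind}$, then $\gamma\to1$.*

(c) *If $N\le(1-\varepsilon)N^{\rm un}$, the bound $\gamma^*$ of [22] equals 1 for large $n$.*

For $h=1$, $N^{\rm ind}$ is the threshold known for Bernoulli designs [23, 1]. For $h\ge2$, the variable $\min(h,Z_\lambda)$ is never uniform, so $H^{(2)}_h<H_h$. Also $(1+\theta)/2>\theta$. Thus $\gamma^*$ overestimates the number of tests by a constant factor for every $h\ge2$, $\lambda$ and $\theta$, whereas (2.1) gives the true threshold.

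Since $\Phi_h>\Psi_h$, partition designs gain a further factor whenever the second term of $N^{\rm ind}$ has the strictly larger coefficient. Table 1 shows both gains.

| | $\theta=1/2$ | $\theta=3/4$ |
|---|---|---|
| $N^{\rm un}$, needed by the bound of [22] | 0.893 | 1.042 |
| Threshold tests, formula of [8, 17] | 0.786 | 1.179 |
| $N^{\rm ind}$, Theorem 4 | 0.595 | 0.893 |
| $N^*$, Theorem 3 | 0.456 | 0.563 |

*Table 1. Coefficients of $d\ln n$ for $h=2$ and $d=n^\theta$, with the load optimized in each entry.*

### 4.5 Extension to testing with lies

With up to $L$ wrong answers, the criterion of [22] requires the result vector of $T$ to differ from that of every other target in at least $2L+1$ places.

**Corollary 1.** *Assume (4.1), with $h$ fixed and $L=o(\ln n)$. For fixed $\gamma\in(0,1)$, the shortest design meeting this criterion with probability at least $1-\gamma$ has $(1+o(1))N^*$ tests.*

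**Proof.** The lower bound is Theorem 3(b). The designs in the proof of Theorem 3(a) have $r=\Theta(\ln n)$ blocks and satisfy $\gamma\le n^{-c}$ for some $c>0$. That estimate is unaffected by deleting $o(\ln n)$ blocks. If the criterion fails, then deleting some $2L$ blocks leaves $T$ unseparated. This has probability at most $\binom r{2L}n^{-c}=n^{-c+o(1)}$. $\square$

## Appendix A: Proofs

We write "w.h.p." for "with probability tending to one" and use the following standard facts.

- *Chernoff bounds.* If $\xi$ is Poisson, binomial or hypergeometric and $\mathbb E\xi\le\mu\le x$, then $\Pr\{\xi\ge x\}\le e^{-\mu}(e\mu/x)^x$. Also $\Pr\{\xi\le\mathbb E\xi/2\}\le e^{-\mathbb E\xi/8}$. See [16] for the hypergeometric case.
- *Negative association* [18]. If $(\xi_t)$ is multivariate hypergeometric and the functions $\phi_t\ge0$ are non-decreasing, then $\mathbb E\prod\phi_t(\xi_t)\le\prod\mathbb E\phi_t(\xi_t)$.
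- *Harris's inequality* [15]. Increasing events $E_t$ determined by independent bits satisfy $\Pr(\bigcap E_t)\ge\prod\Pr(E_t)$.
- *Poisson limit.* Under (4.1), draw $s$ items with or without replacement, where $sd/n\to\lambda<\infty$. The numbers drawn from disjoint sets of sizes $(\alpha_i+o(1))d$ converge to independent Poisson variables with means $\alpha_i\lambda$.

Put $\omega_i=i^ie^{-i}/i!$, with $\omega_0=1$. This sequence is decreasing, and $\omega_i\ge1/(e\sqrt i)$ for $i\ge1$.

### Proof of Lemma 1

Write $C=T\setminus A$, $u=u_s$ and $q=\bar q_s$. We may assume $u\le1$. Generate the partition by assigning the items uniformly to $n$ slots that are already divided into groups.

Call a group *critical* if it meets $A$ and contains fewer than $h$ items of $C$. Removing $A$ lowers the result of such a group. So $T$ and $T'$ are separated unless $B$ meets every critical group. If there are $\nu$ critical groups, choosing one item of $B$ for each gives
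$$\pi\le\frac{j(j-1)\cdots(j-\nu+1)\,s^\nu}{(n-d)(n-d-1)\cdots(n-d-\nu+1)}\le u^\nu.$$

Condition on the slots of $A$, and suppose they lie in $\kappa$ groups. Let $\xi_t$ be the number of items of $C$ in group $t$. It counts the red balls in at most $s$ draws from an urn with $d-k$ red and $n-d$ black balls. Adding red balls or draws increases this count stochastically, so $\Pr\{\xi_t\ge h\}\le q$. Negative association, applied to the $\kappa$ groups, gives
$$\mathbb E[u^{\rho\nu}\mid\text{slots of }A]=\mathbb E\prod_t\big(u^\rho+(1-u^\rho)\mathbf 1\{\xi_t\ge h\}\big)\le z^\kappa,\qquad z=u^\rho+(1-u^\rho)q .$$

Now place the items of $A$ one by one. Each falls into a group already met with conditional probability at most $u$. Hence $\mathbb Ez^\kappa\le(z+u)^k\le(q+2u^\rho)^k$.

A single test meets $A$ with probability at least $1-e^{-ks/n}$. By the same urn comparison, it is critical with probability at least $(1-q)(1-e^{-ks/n})$. On that event $\pi\le u$, which gives the second bound. $\square$

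### Proof of Lemma 2

The sets $C=T\setminus A$, $A$ and $B$ occupy uniformly random disjoint sets of slots. The variable $\pi$ depends only on the numbers $(U_t,V_t)$ of slots of $C$ and $A$ in the groups.

Consider instead labelling the slots independently as $C$, $A$, $B$ or blank, the first three with probabilities $(d-k)/n$, $k/n$ and $j/n$. Conditioning on the totals being $d-k$, $k$ and $j$ recovers the true law. The first two totals are correct with probability
$$\omega_{d-k}\,\omega_k\,\omega_{n-d}/\omega_n\ge\omega_d^2.$$
Given any such placement of $C$ and $A$, the third is correct with probability $\omega_j\omega_{n-d-j}/\omega_{n-d}\ge\omega_d$.

Let $\chi_t$ be the conditional probability in (3.1) for $s=s_t$. The groups are independent under the labelling, so $\pi\le\omega_d^{-1}\prod_t\chi_t(U_t,V_t)$. Raise this to the power $\rho$ and remove the conditioning on the first two totals. We obtain $K\le\omega_d^{-2-\rho}\prod_t\psi_{s_t}$, and $\omega_d^{-3}\le e^3d^{3/2}$. $\square$

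### Proof of Lemma 3

It suffices to consider sequences with $k/d\to\alpha$ and $j/d\to\beta$. For a single test, $K$ is given by (3.1) with hypergeometric counts. In both cases $(U,V,W)$ converges to independent Poisson variables with means $(1-\alpha)\lambda$, $\alpha\lambda$ and $\beta\lambda$. We keep the same letters for the limits.

Put $Y=\min(h,U+V)$. Let $P_u$ and $Q_u$ be the laws of $\min(h,u+V)$ and $\min(h,u+W)$. The quantity to be bounded converges to $\mathbb E\sum_yP_U(y)Q_U(y)^\rho$.

For $P,Q\in[0,1]$ we have
$$PQ^\rho\le(1-\rho)P^{1+\rho}+\rho Q,\qquad P^{1+\rho}\le P+\rho P\ln P+\tfrac12\rho^2P\ln^2P.$$
The first inequality follows from $P^{1-\rho}Q^\rho\le(1-\rho)P+\rho Q$. Also $-P\ln P\le1/e$ and $P\ln^2P\le4/e^2$. Summing over the $h+1$ values of $y$ bounds the limit by
$$1-\rho\,\mathsf H(Y\mid U)+(h+1)\rho^2 .$$

It remains to prove $\mathsf H(Y\mid U)\ge\alpha\mathsf H(Y)$. This is a Poisson form of an inequality familiar from the theory for fixed $d$ [20, 10]. By continuity, take $\alpha=a/b$ rational. Write $U+V=\xi_1+\dots+\xi_b$ with independent Poisson summands of equal mean, where $U=\xi_1+\dots+\xi_{b-a}$. By symmetry, the mutual informations
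$$I_l=I(Y;\xi_l\mid\xi_1,\dots,\xi_{l-1})=\mathsf H(\xi_b)-\mathsf H(\xi_b\mid Y,\xi_1,\dots,\xi_{l-1})$$
are non-decreasing in $l$. All $b$ of them sum to $\mathsf H(Y)$, and the last $a$ sum to $\mathsf H(Y\mid U)$. $\square$

### Proof of Lemma 4

(a) For $x\le1$, the Chernoff bound and the single term $\Pr\{Z_{xh}=h\}$ give
$$\omega_h\,e^{-h(x-1-\ln x)}\le q_h(xh)\le e^{-h(x-1-\ln x)}.$$
Thus $\Phi_h(xh)=h^2g(x)+O(h\ln h)$. For $1\le x\le4$ we have $q_h(xh)\ge\omega_h$, so $\Phi_h(xh)=O(h\ln h)$. For $\lambda\ge4h$, Chebyshev's inequality gives $1-q_h(\lambda)\le2/\lambda$, so $\Phi_h(\lambda)\le4$.

(b) Let $\xi\ge0$ be integer-valued, with mean $\lambda$ and variance at most $\lambda$. Put $y=\min(h,\lfloor\lambda\rfloor)$. Then
$$\mathbb E|\min(h,\xi)-y|\le3\sqrt h.\tag{A.1}$$
Indeed, for $\lambda\le2h$ the left side is at most $\sqrt{2h}+1$. For $\lambda>2h$ it is at most $h\Pr\{\xi<h\}\le4h/\lambda\le2$. Also
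$$\sum_{z\in\mathbb Z}e^{-|z|/R}\le1+2R\qquad(R>0).\tag{A.2}$$
Cross-entropy with the law proportional to $e^{-|z-y|/\sqrt h}$ now gives $H_h(\lambda)\le3+\ln(1+2\sqrt h)$.

For $\lambda=xh$ with $x<1$ fixed,
$$\mathsf H(Z_\lambda)-H_h(\lambda)=q_h(\lambda)\,\mathsf H(Z_\lambda\mid Z_\lambda\ge h).$$
Successive probabilities of the conditional law have ratio at most $x$, so its entropy is bounded. Since $q_h(\lambda)\to0$, the difference tends to zero. The standard expansion $\mathsf H(Z_\lambda)=\frac12\ln(2\pi e\lambda)+o(1)$ completes the proof. $\square$

### Proof of Theorem 3(a)

By passing to subsequences, we may assume that either $h$ is fixed and $\ln d/\ln n\to\theta$, or $h\to\infty$. Since $\varepsilon$ is arbitrary, it is enough to use $(1+\varepsilon+o(1))N^*$ tests.

**Fixed $h$.** Let $(c_i,\lambda_i)$, with at most two indices $i$, attain $G_h(1-\theta,\theta)$. The positive constants
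$$\bar H=\sum_i c_iH_h(\lambda_i),\qquad\bar\Phi=\sum_i c_i\Phi_h(\lambda_i)$$
satisfy $\bar H\ge1-\theta$ and $\bar\Phi\ge\theta$. For each $i$, use $r_i\sim(1+\varepsilon)c_i\lambda_i\ln n$ partitions into $\lceil d/\lambda_i\rceil$ groups. Their group sizes are asymptotic to $\lambda_in/d$, and $N\sim(1+\varepsilon)N^*$ by (4.2).

*Terms with $k\le\alpha d$.* Take $\rho=\min\{1,\varepsilon\bar\Phi/4\}$. We have $\bar q_{s_i}\to q_h(\lambda_i)$ and $u_{s_i}\le2\alpha\lambda_i$. We can therefore fix $\alpha>0$ so small that, for large $n$,
$$\prod_i(\bar q_{s_i}+2u_{s_i}^\rho)^{r_i}\le n^{-(1+3\varepsilon/4)\bar\Phi}.$$
Then
$$\tau_{kj}\le\big(d\,n^{\rho-(1+3\varepsilon/4)\bar\Phi}\big)^k\le n^{-k\varepsilon\bar\Phi/3}.$$
These terms sum to $O(n^{-\varepsilon\bar\Phi/3})$.

*Terms with $k>\alpha d$.* Here $\ln\binom dk\le d$ and $\ln\binom nk\le k(1-\theta+o(1))\ln n$. The factors $e^3d^{3/2}$ contribute $\exp O(\ln d\ln n)=\exp o(d\ln n)$. For any fixed $\rho$, Lemma 3 gives
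$$\frac{\ln\tau_{kj}}{d\ln n}\le\rho\,\frac kd\big(1-\theta-(1+\varepsilon)\bar H\big)+(1+\varepsilon)(h+1)\rho^2\sum_ic_i+o(1).$$
The first term is at most $-\rho\alpha\varepsilon\bar H$. A small fixed $\rho$ therefore makes the right side less than a negative constant. There are at most $2d^2$ terms, so altogether $\sum\tau_{kj}\le n^{-c}$ for some $c>0$.

**Growing $h$.** Use $r$ partitions into $m$ groups, where
$$m=\big\lceil\max\{d/(x_0h),\ \ln^2d\}\big\rceil,\qquad r=\lceil(1+\varepsilon)N^*/m\rceil,\qquad\lambda=d/m .$$
Then $\lambda\le x_0h$, $\lambda\to\infty$ and $\ln\lambda\sim\ln h$. All group sizes satisfy $s\sim n/m$. By (4.3), $r\ge\lambda\ln(n/d)/\ln\lambda$ for large $n$. Hence
$$\ln(n/m)=\ln(n/d)+\ln\lambda=o(r),\tag{A.3}$$
and $N=rm\sim(1+\varepsilon)N^*$.

The Chernoff bound gives $\bar q_s\le q$ for some $q$ with $\ln(1/q)\sim g_0h/x_0$. We also have
$$r\ge(1+\varepsilon-o(1))\,\frac{x_0\ln d}{g_0h}.$$
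This follows from (4.3) if $x_0h\le d/\ln^2d$, and otherwise the right side tends to zero. Thus $r\ln(1/q)\ge(1+\varepsilon-o(1))\ln d$. Together with (A.3) and $q\to0$, this yields
$$(2q)^r\le n^{-1-\varepsilon/2}.$$

*Terms with $k\le\alpha m$.* Take $\rho=\varepsilon/4$. Since $u_s\le2k/m$, we can fix $\alpha\in(0,1/e)$ so that $4u_s^\rho\le(k/m)^{\rho/2}$ in this range. Then
$$\bar q_s+2u_s^\rho\le\max\{2q,\ (k/m)^{\rho/2}\}.$$
If the first entry is the larger, then $\tau_{kj}\le(dn^\rho n^{-1-\varepsilon/2})^k\le n^{-\varepsilon k/4}$. Otherwise
$$\tau_{kj}\le\big[(en/k)^2(k/m)^{\rho r/2}\big]^k\le\big[(en/m)^2e^{2-\rho r/2}\big]^k,$$
and the last bracket tends to zero by (A.3). These terms sum to $o(1)$.

*Terms with $k>\alpha m$.* Take $\rho=1$ and put $v=k/m\in(\alpha,\lambda]$. In (3.1), the binomial variable $U+W$ has mean at most $(1+o(1))\lambda$, so $\Pr\{U+W\ge4\lambda\}\le e^{-\lambda}$. Suppose $U+W<4\lambda$. Since $4\lambda<h$, the two results agree only if $V=W$. Given such $U$ and $W$, the variable $V$ is binomial with variance $(1+o(1))v\ge v/2$, because $\lambda=o(s)$.

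The characteristic function of a binomial variable of variance $x$ has modulus at most $e^{-x(1-\cos t)}$. By Fourier inversion, each of its atoms is at most
$$J(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos t)}\,dt.$$
The function $J$ is decreasing and is less than 1 for $x>0$. From $1-\cos t\ge2t^2/\pi^2$ we get $J(x)\le\sqrt{\pi/(8x)}$. Hence, for some $c=c(\alpha)>0$ and large $n$,
$$\psi_s\le e^{-\lambda}+J(v/2)\le e^{-\ell},\qquad\ell=\max\{c,\tfrac12\ln v\}.$$
Since $\ln d=o(m)$, the product over the blocks in $\tau_{kj}$ is at most $e^{-(1-o(1))N\ell}$. On the other hand,
$$\ln\Big[\binom dk\binom nk\Big]\le d\,\frac v\lambda\Big(\ln\frac nd+2\ln\frac{e\lambda}v\Big),\qquad d\ln\frac nd\le\frac{1+o(1)}{1+\varepsilon}\cdot\frac{N\ln\lambda}2 .$$

If $v\ge\lambda/\ln^2\lambda$, then $\ell\sim\frac12\ln\lambda$, and the logarithm on the left is at most $(1+o(1))N\ell/(1+\varepsilon)$. If $v<\lambda/\ln^2\lambda$, it is $O(N\ln\ln\lambda/\ln\lambda)=o(N)$. In both cases $\tau_{kj}\le e^{-c'N}$ for a constant $c'>0$. As $N\ge\ln^2d$, these terms also sum to $o(1)$. $\square$

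### Proof of Theorem 3(b)

By conditioning, it suffices to treat an arbitrary sequence of deterministic designs and decoders. Extra tests can only help, so let $N=\lfloor(1-\varepsilon)N^*\rfloor$. A decoder is correct for at most one target per result vector. It therefore fails w.h.p. in each of two situations:

- **(F1)** w.h.p. the result vector lies in a fixed set of size $o\big(\binom nd\big)$;
- **(F2)** the number of $d$-sets with the same results as $T$ tends to infinity in probability.

We attach one list of loads to the design and show that it must nearly satisfy both constraints in (1.1). Given $S\subseteq\mathcal A$, put $\lambda_t=|X_t\cap S|d/n$. Call test $t$ *small* if $\lambda_t\le\ln^2d$, and *large* otherwise.

**Lemma 5.** *There is a set $S$ with $|\mathcal A\setminus S|\le n/\ln d$ such that each item of $S$ lies in at most $\Delta=N\ln^3d/d$ small tests.*

**Proof.** Start with $S=\mathcal A$. While some item lies in more than $\Delta$ currently small tests, delete it and charge each of those tests once. A small test has at most $n\ln^2d/d$ remaining items, so no test is charged more often than that. The number of deletions is thus at most $Nn\ln^2d/(d\Delta)=n/\ln d$. $\square$

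Fix this $S$ and the corresponding loads.

**Lemma 6.** *Let $h$ and $\delta>0$ be fixed, and let $N=\Theta(d\ln n)$. If $\sum_tH_h(\lambda_t)\le d\ln(n/d)-\delta d\ln n$, then (F1) holds.*

**Proof.** Let $Y_t=f_h(X_t\cap S,T)$, and let $P_t$ be the law of $\min(h,Z_{\lambda_t})$. The law of $Y_t$ is within $o(1)$ of $P_t$ in total variation, uniformly in $t$. Indeed, along subsequences where $\lambda_t$ converges this is the Poisson limit, and if $\lambda_t\to\infty$ both laws concentrate at $h$.

Fix $\eta\in(0,1/2)$ and put
$$Q_t(y)=(1-\eta)P_t(y)+\frac{\eta}{h+1},\qquad\Sigma=-\sum_t\ln Q_t(Y_t).$$
Each summand lies in $[0,\Gamma]$, where $\Gamma=\ln((h+1)/\eta)$. Hence
$$\mathbb E\Sigma\le\sum_tH_h(\lambda_t)-N\ln(1-\eta)+o(N).$$

Each large test has $Y_t=h$ with probability $1-o(1)$, uniformly. The contribution of the large tests to $\Sigma$ is therefore within $o(N)$ of its mean in $L^1$.

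Exchanging one item of $T$ for another changes the contribution of the small tests by at most $2\Delta\Gamma$. Reveal the items of $T$ in random order. The conditional laws of $T$ for two choices of the next item are coupled by transposing those items, and the coupled sets differ by at most one exchange. The Doob martingale of this contribution thus has increments at most $2\Delta\Gamma$. Its variance is at most $4d\Delta^2\Gamma^2=o(N^2)$.

It follows that w.h.p. $\Sigma\le x:=\sum_tH_h(\lambda_t)+2\eta N$. Since $\prod_tQ_t$ is a probability law, at most $e^x$ vectors $(Y_t)$ satisfy this inequality.

By Markov's inequality, w.h.p. $|T\setminus S|\le d/\sqrt{\ln d}$. This leaves $e^{o(d\ln n)}$ possibilities for $T\setminus S$. The actual results are $\min\{h,Y_t+|X_t\cap(T\setminus S)|\}$, so w.h.p. they lie in a fixed set of size $e^{x+o(d\ln n)}$. For small $\eta$ this is $o((n/d)^d)$, and $\binom nd\ge(n/d)^d$. $\square$

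The next lemma finds items whose status affects no result. For $h=1$, the use of positive correlation for this purpose goes back to [21, 2], and the passage to a random subpopulation to [7]; see also [4].

**Lemma 7.** *Let $\ln n=O(\ln d)$, $h\le\ln n$ and $h^2N=O(d\ln n)$, and fix $\delta>0$. Then (F2) holds under either of these conditions:*

(i) *$h$ is fixed and $\sum_t\Phi_h(\lambda_t)\le(1-\delta)d\ln d$;*

(ii) *$N\max_\lambda\Phi_h(\lambda)\le(1-\delta)d\ln d$.*

**Proof.** *Step 1: a binomial estimate.* For $M>1$ and integers $w>h$, we claim that
$$-w\ln\Pr\{\mathrm{Bin}(w-1,1/M)\ge h\}\le M\Phi_h(w/M)+h(h+1).\tag{A.4}$$
Throw $Z_{w/M}$ balls uniformly into $w$ cells. The cells are occupied independently, each with probability at most $1/M$. With probability $q_h(w/M)\prod_{i=1}^h(1-i/w)$, there are at least $h$ balls and the first $h$ fall into distinct cells other than the last. This is a lower bound for the binomial probability in (A.4). Each term $-w\ln(1-i/w)$ decreases in $w$. At $w=h+1$ their sum is $(h+1)\ln((h+1)^h/h!)\le h(h+1)$, which proves the claim.

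*Step 2: generating $T$.* Let $M=\min\{\ln^2n,\ n/d\}$. By (4.1), $\ln n=o(M)$. Mark each item independently with probability $M(d-d^{2/3})/n$. Put each marked item into $T_0$ independently with probability $1/M$. By Chebyshev's inequality, w.h.p. $|T_0|\le d$. In that case complete $T_0$ uniformly to a $d$-set $T$, and otherwise draw $T$ afresh. By symmetry, $T$ is uniform.

W.h.p. every large test contains more than $h$ items of $T_0$. Indeed, $h=O(\ln d)$, so each of the $N=O(d\ln d)$ tests violates this with probability $e^{-\Omega(\ln^2d)}$.

Let $S'$ be the set of marked items in $S$, and put $w_t=|X_t\cap S'|$. W.h.p.,
$$|S'|\sim Md,\qquad w_t\le2M\ln^2d\ \text{ for all small }t,\qquad\sum_t\Phi_h(w_t/M)\le(1-\delta/2)d\ln d.\tag{A.5}$$
The first two statements follow from binomial concentration. The third is immediate under (ii). Under (i), uniformly in $t$,
$$\mathbb E|w_t/M-\lambda_t|\le\lambda_td^{-1/3}+\sqrt{\lambda_t/M}=o(1+\lambda_t).$$
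The function $\Phi_h$ is bounded, and uniformly continuous as a function of $\ln(1+\lambda)$. So $\sum_t\mathbb E|\Phi_h(w_t/M)-\Phi_h(\lambda_t)|=o(N)$, and Markov's inequality applies.

*Step 3: hidden items.* Condition on a marking that satisfies (A.5). Let $S''$ consist of the items of $S'$ lying in no small test with $w_t\le h$. At most $hN=o(Md)$ items are excluded, so $|S''|\sim Md$.

For $a\in S''$, let $E_a$ be the event that every small test containing $a$ contains at least $h$ items of $(T_0\cap S')\setminus\{a\}$. Call $a$ *hidden* if $E_a$ occurs. Harris's inequality and (A.4) give
$$\sum_{a\in S''}\ln\frac1{\Pr(E_a)}\le M\sum_t\Phi_h(w_t/M)+Nh(h+1)\le(1-\delta/2+o(1))Md\ln d.$$
By the inequality of arithmetic and geometric means, $\sum_a\Pr(E_a)\ge Md^{\delta/3}$ for large $n$. The event $E_a$ is independent of whether $a\in T_0$. Hence the numbers of hidden items inside and outside $T_0$ both have mean at least $d^{\delta/3}$.

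Each number is a sum of indicators indexed by $a$. The indicator of $a$ depends only on $a$ and the items of $S'$ sharing a small test with it. There are at most $\kappa=1+2\Delta M\ln^2d=(\ln d)^{O(1)}$ such items. Sharing a test is symmetric, so each indicator is independent of all but at most $\kappa^2$ of the indicators. The variance of each sum is therefore at most $\kappa^2$ times its mean. By Chebyshev's inequality, both sums are w.h.p. at least $d^{\delta/3}/2$.

*Step 4: competing targets.* Given a marking and a set $T_0$ with $|T_0|\le d$, each item outside $T_0$ is added to $T$ with probability at most $d/n=o(1)$. So w.h.p. there are a hidden item $a\in T_0\subseteq T$ and at least $d^{\delta/3}/4$ hidden items $a'\notin T$.

Every test containing $a$, small or large, contains at least $h$ other defectives. Removing $a$ thus changes no result. Every test containing $a'$ has result $h$, so adding $a'$ afterwards changes nothing either. All the sets $(T\setminus\{a\})\cup\{a'\}$ therefore have the same results as $T$. $\square$

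We now finish the proof of Theorem 3(b), again passing to subsequences.

**Fixed $h$.** Suppose that both
$$\sum_tH_h(\lambda_t)>d\ln(n/d)-\delta d\ln n\qquad\text{and}\qquad\sum_t\Phi_h(\lambda_t)>d\ln d-\delta d\ln n.$$
Adding mass at load 1 gives $N^*\le N+O(\delta d\ln n)$. For a small fixed $\delta$ this contradicts $N\le(1-\varepsilon)N^*$, by (4.2). So one of the two inequalities fails. If it is the first, Lemma 6 applies. If it is the second, then $\ln d\ge\delta\ln n$ and Lemma 7(i) applies.

**Growing $h$, second term of (4.3) the larger.** Comparing the two terms gives
$$h^2/\ln h=O(\ln d/\ln(n/d)).$$
Hence $h\le\ln n$ and $\ln n\sim\ln d$. Also $h^2N=O(d\ln d)$, and Lemma 4(a) gives $N\max\Phi_h\le(1-\varepsilon+o(1))d\ln d$. So Lemma 7(ii) applies.

**Growing $h$, first term of (4.3) the larger.** We use the counting method of [11, 9]. A hypergeometric variable has variance at most its mean. By (A.1), there are integers $y_t$ with $\mathbb E|f_h(X_t,T)-y_t|\le3\sqrt h$. Put $R=\sqrt h\ln h$. By Markov's inequality, the result vector is w.h.p. within $\ell_1$-distance $NR$ of $(y_t)$. By (A.2), the number of integer vectors within this distance is at most
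$$\big(e(1+2R)\big)^N=\exp\{(\tfrac12+o(1))N\ln h\}\le\exp\{(1-\varepsilon+o(1))d\ln(n/d)\}.$$
Thus (F1) holds. $\square$

### Proof of Theorem 4

(a) The bound is non-increasing in $N$, so let $N\sim(1+\varepsilon)N^{\rm ind}$. For fixed $\rho,\eta>0$, Lemma 1 gives an $\alpha>0$ such that
$$K^N\le\exp\{-(1-\eta)kN\Psi_h(\lambda)/d\}\qquad(k\le\alpha d).$$
The corresponding terms of (2.1) are at most $\big(d^{\,1-(1-\eta)(1+\varepsilon)+o(1)}n^\rho\big)^k$. They sum to $o(1)$ when $\rho$ and $\eta$ are small. For $k>\alpha d$, Lemma 3 bounds the logarithm of each term by
$$d\ln n\,\big(-\rho\alpha\varepsilon(1-\theta)+O(\rho^2)+o(1)\big).$$
A new small choice of $\rho$ makes these terms sum to $o(1)$ as well.

(b) Suppose the first term of $N^{\rm ind}$ is the larger. The results are independent and identically distributed, with a law converging to that of $\min(h,Z_\lambda)$. By the law of large numbers, they lie w.h.p. in a fixed set of size $\exp\{NH_h(\lambda)+o(d\ln n)\}$. The argument for (F1) applies after conditioning on the design.

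Suppose the second term is the larger, and fix $T$. Say that $X$ *exposes* $a$ if $a\in X$ and $|X\cap(T\setminus\{a\})|<h$. For $a\in T$ this has probability $v\sim\Psi_h(\lambda)/d$. The expected number of defectives that are never exposed is $d(1-v)^N\ge d^{\varepsilon-o(1)}$.

Two given items both lie in $X$ with probability $O(d^{-2})$. So two given defectives both stay unexposed with probability
$$(1-2v+O(d^{-2}))^N\sim(1-v)^{2N}.$$
By Chebyshev's inequality, w.h.p. some defective is never exposed. The same argument applies to the non-defectives. Exchanging two such items changes no result.

(c) We have $K(d,1,1;1)=1-(2+o(1))\Psi_h(\lambda)/d$ and $K(d,d,d;1)\to e^{-H_h^{(2)}(\lambda)}$. By Remark 1, the sum defining $\gamma^*$ contains the terms
$$d(n-d)\,K(d,1,1;1)^N\qquad\text{and}\qquad\binom{n-d}dK(d,d,d;1)^N.$$
The larger of them tends to infinity when $N\le(1-\varepsilon)N^{\rm un}$. $\square$
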